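# Generalization Guarantees for Neural Networks from One Singular Value of the Trained Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobian of a neural network typically has a few large singular values and a long tail of small ones. Oymak, Fabian, Li and Soltanolkotabi turned this split into "information" and "nuisance" spaces into a bias–variance theory, valid when the Jacobian hardly moves during training. This paper develops such a theory for the Jacobian at the *trained* weights. Consider a bias-free ReLU network of any width and depth, trained by any procedure, that fits $n$ samples. Suppose its normalized outputs have magnitude at least $\gamma$ on these inputs and on $n$ unlabeled ones, and let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of its normalized Jacobian there. We show that for every $r$ its test error is at most $r\lambda_{r+1}^2/\gamma^4+r^2/n$, up to logarithms and a polynomial in the depth. The nuisance space enters only through its largest singular value. Both terms are sharp from two hidden layers on. With one hidden layer, $\gamma^4$ improves to $\gamma^2$. On Gaussian mixtures the one-hidden-layer bound improves further to $\lambda_{r+1}^2/\gamma^2+r/n$, which is the guarantee for a linear model whose features were fixed in advance.

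## 1 Introduction

### 1.1 Motivation and contributions

Oymak et al. [1] proposed reading the generalization ability of a neural network from the spectrum of its Jacobian. The top singular vectors span an information space, on which learning is fast and generalizes. The others span a nuisance space, which contributes a bias. They proved this for one-hidden-layer networks whose Jacobian stays close to its initial value.

Their experiments go further than their theorems. The Jacobian adapts during training, and the labels end up much closer to the information space of the final Jacobian than to that of the initial one. They suggested exploiting this by restarting their guarantee for arbitrary initialization [1, Theorem 3.3] at a late iterate. However, the proof of that guarantee fixes the starting point before the sample is drawn. At an interpolating iterate the residual vanishes, and the bound would promise a small test error even for random labels.

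We therefore ask when a trained Jacobian with a small information space is evidence of generalization. The main difficulty is the nuisance space. It typically has dimension comparable to the sample size, and it was chosen after seeing the labels. Our contributions are as follows.

- **A bias–variance bound at the trained weights.** We bound the test error by the dimension $r$ of the information space and the single singular value $\lambda_{r+1}$. There is no condition on the width, the input dimension, the initialization or the training algorithm.
- **Sharpness.** With two or more hidden layers, each of the two terms is attained up to logarithms.
- **Depth changes the cutoff.** For a linear model, singular values well below the margin $\gamma$ are harmless. Up to a factor $\sqrt r$, this remains true with one hidden layer. With two or more, the threshold is $\gamma^2$. In particular, the labels can lie almost exactly on an information space of dimension $O(\log n)$ while the network predicts at chance.
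- **Adaptation costs only logarithms on Gaussian mixtures.** For one hidden layer and the mixture model of [1], the bound for a fixed Jacobian holds for the learned one.

These are statistical guarantees for fully connected networks. We do not prove that gradient descent makes $\lambda_{r+1}$ small. We determine what follows when it is small.

### 1.2 Model and training

Let $(x,y)\sim\mathcal D$ with $y\in\{\pm1\}$ and, except in Section 3.4, $\|x\|\le1$. Let $\phi(z)=\max(z,0)$ and $\phi'(z)=\mathbf 1\{z>0\}$. A network with $L\ge2$ layers of arbitrary widths computes
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f(x)=z_L\in\mathbb R .$$
Rescaling a layer by a positive constant does not change the predicted label, so we normalize $\|W_l\|_F\le1$ for all $l$.

The weights may be any function, possibly randomized, of i.i.d. samples $(x_i,y_i)_{i\le n}$. We write $\mathrm{Err}=\mathbb P\{\operatorname{sign}f(x)\ne y\}$ for the test error and $\widehat{\mathrm{Err}}$ for the training error. After training we draw $n$ unlabeled inputs $x_{n+1},\dots,x_{2n}$ and set $N=2n$.

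## 2 Components of a theory for the trained Jacobian

### 2.1 Prelude: a Jacobian that does not move

Take the linear model $f(x)=\theta^Tx$ with $\|\theta\|\le1$. Its Jacobian is the data matrix $X$. Let $\lambda_s$ be the singular values of $X/\sqrt N$, and suppose $|f|\ge\gamma$ on all $N$ inputs.

Projecting $\theta$ on the top $r$ right singular vectors changes the outputs by at most $\lambda_{r+1}$ in root mean square. It therefore flips at most a fraction $\lambda_{r+1}^2/\gamma^2$ of the signs, and it leaves a model with $r$ parameters. Up to logarithms, standard arguments then give
$$\sqrt{\mathrm{Err}}\le\sqrt{\widehat{\mathrm{Err}}}+\frac{\lambda_{r+1}}{\gamma}+\sqrt{\frac rn}.\tag{2.1}$$
This argument needs the top subspace to be independent of the labels. For a trained network, that subspace may itself store them.

### 2.2 Information and nuisance spaces after training

The backpropagated gradients are $g_L=1$ and $g_l=\operatorname{diag}(\phi'(z_l))W_{l+1}^Tg_{l+1}$. The Jacobian $J$ has one row for each of the $N$ inputs, namely $(g_l\otimes h_{l-1})_{l\le L}$.

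**Definition 2.1 (Trained information and nuisance spaces).** Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $J/\sqrt N$ at the trained weights, padded with zeros. As in [1], the top $r$ left singular vectors span the information space, and its orthogonal complement is the nuisance space.

Since $\phi(z)=\phi'(z)z$ and $\|z_l\|\le1$, every layer obeys
$$f(x)=\langle g_l,z_l\rangle\qquad\text{and hence}\qquad\|g_l\|\ge|f(x)|.\tag{2.2}$$
The first identity writes the vector of outputs as $J$ times a vector of norm at most one. So its nuisance component is at most $\lambda_{r+1}$ in root mean square. The condition $\lambda_{r+1}\ll\gamma$ thus puts the outputs on the information space, which is the kind of alignment measured in [1].

**Definition 2.2 (Confident inputs).** Fix $0<\gamma\le\nu\le1$. A network is confident at $x$ if $|f(x)|\ge\gamma$ and $\|g_l(x)\|\ge\nu$ for all $l$. Let $u$ be the fraction of the $N$ inputs at which it is not confident.

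Unless stated otherwise, $\nu=\gamma$. By (2.2), confidence then means just $|f(x)|\ge\gamma$. No labels are needed to compute $u$ or $\lambda_{r+1}$. The unlabeled inputs are included because a unit that is inactive on every training input leaves no trace in the training Jacobian, yet can spoil predictions elsewhere.

## 3 Main results

Fix $\gamma$, $\nu$ and $\delta\in(0,1)$, and set $\Lambda=\log(4n/(\gamma\delta))$. The letters $c,C$ denote absolute constants, and $\lesssim$ hides an absolute constant.

### 3.1 Results for arbitrary depth

**Theorem 3.1.** For every distribution and every training rule, with probability at least $1-\delta$, simultaneously for all $1\le r\le N$,
$$\sqrt{\mathrm{Err}}\le\sqrt{\widehat{\mathrm{Err}}}+CL^{7/2}\Lambda^2\Bigg(\sqrt u+\underbrace{\frac{\sqrt r\,\lambda_{r+1}}{\gamma\nu}}_{\text{bias term}}+\underbrace{\frac r{\sqrt n}}_{\text{variance term}}\Bigg).$$
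With $\nu=\gamma$, the bias term is $\sqrt r\,\lambda_{r+1}/\gamma^2$.

- **The nuisance space costs only a bias.** All $N-r$ remaining singular values may be as large as $\lambda_{r+1}$. The Jacobian may have full rank, and its spectrum need not have a gap or any decay.
- **Any iterate can be used.** The theorem applies at any point of training, however far the weights have moved. Replacing $\delta$ by $\delta/T$ covers $T$ iterates at once. This is a valid form of the restart proposed in [1].
- **Large gradients help.** If the backpropagated signal is much larger than the output on most inputs, one can take $\nu\gg\gamma$ and move toward the linear scale in (2.1).

### 3.2 Both terms are sharp

**Theorem 3.2.** Let $t\ge5$ be a prime, $\ell\ge2$ and $n\ge t^\ell$. Put $\varepsilon=t^\ell/(2n)$ and $\gamma=\nu=\sqrt t/(32\sqrt{10}\,t^\ell)$. There are a distribution, an integer $r\le Ct\log n$ and a training rule with $L=3$ such that, with probability at least $0.9$,
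$$\widehat{\mathrm{Err}}=0,\qquad u=0,\qquad\mathrm{Err}\ge\varepsilon,$$
and the following hold.

(a) We have $\lambda_{r+1}\le\gamma/\sqrt{t^\ell n}$. Hence $r\lambda_{r+1}^2/\gamma^4\le C\varepsilon\log n$.

(b) If $\ell=2$, the rule can be chosen so that $\lambda_{r+1}=0$. In this case $r^2/n\le C\varepsilon\log^2n$.

The same holds for every fixed $L>3$, with $\gamma$ and the constants changed by factors that depend on $L$.

Take $t=5$ and $n=5^\ell$ in (a). The information space has dimension $O(\log n)$ and contains the fitted labels up to relative error $1/n$, but the test error is $1/2$. So no bias term of the form $\mathrm{poly}(r,\Lambda)\,\lambda_{r+1}/\gamma^b$ with $b<2$ is valid.

Taking $n=t^5$ and $t\to\infty$ shows that the factor $\sqrt r$ cannot be replaced by a smaller power. In both cases the variance term tends to zero. Part (b) shows that the variance term is sharp as well.

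### 3.3 Results for one hidden layer

For the architecture analyzed in [1], the cutoff returns to the scale $\gamma$, however small the gradients $g_1$ are.

**Theorem 3.3.** Let $L=2$. For every distribution and every training rule, with probability at least $1-\delta$, simultaneously for all $1\le r\le N$,
$$\sqrt{\mathrm{Err}}\le\sqrt{\widehat{\mathrm{Err}}}+C\Lambda^2\left(\sqrt u+\frac{\sqrt r\,\lambda_{r+1}}{\gamma}+\frac r{\sqrt n}\right).$$

Here and in Theorem 3.4 one may use the smaller Jacobian with respect to $W_1$ alone, as [1] does. We do not claim that the powers of $r$ in Theorem 3.3 are optimal.

### 3.4 Case study: Gaussian mixture model

Suppose the input comes from one of $K$ clusters, with
$$x=\mu_c+\sigma_cz,\qquad z\sim\mathcal N(0,I_d/d),\qquad\|\mu_c\|\le1,\qquad0<\sigma_c\le1 .$$
The mixture weights and the conditional law of the label are arbitrary, and the clusters may overlap.

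**Theorem 3.4.** Let $L=2$ and $d\ge C\log(N/\delta)$. For every such mixture and every training rule, with probability at least $1-\delta$, simultaneously for all $1\le r\le N$,
$$\sqrt{\mathrm{Err}}\le\sqrt{\widehat{\mathrm{Err}}}+C\sqrt K\,\Lambda^{5/2}\left(\sqrt u+\frac{\lambda_{r+1}}{\gamma}+\sqrt{\frac rn}\right).$$

For a fixed number of clusters this is (2.1) up to logarithms. The noise level may be constant, whereas the mixture result of [1] needs it to be small.

### 3.5 Prior art

**Jacobians near initialization:** The guarantees of [1, 2] linearize the network at its initial weights. The range of validity of this approximation is studied in [3]. Adaptation of the kernel or of the features has been established in particular models [4, 5]. Our results apply to whatever Jacobian such a process produces.

**Trained Jacobians:** The effective dimension at a fitted model is a classical measure of complexity [6], revisited for deep networks in [7, 8]. Grigsby and Lindsey [9] relate the exact Jacobian rank to a local pseudodimension. Closest in aim is Kharel et al. [10], who bound the fixed-design generalization gap by an effective dimension of the trained Jacobian. They require a nondegenerate local minimizer whose predictions depend regularly on the labels, and their bound involves the Hessian. Chen et al. [11] use gradient norms along the entire trajectory. Our bounds concern new inputs, place no condition on the training rule, and use only the final weights.

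**Compression and norms:** Suzuki et al. [12, 13], following [14], prune each layer to the degrees of freedom of its features. Li and Xu [15] obtain bounds from the effective dimension of the features times the layer width. Hsu et al. [16] transfer bounds from a distilled network.

Degrees of freedom count the nuisance directions through their total energy. Even when our bias term is a small constant, this count can be of order $n/r$ up to logarithms. It becomes vacuous once it is squared or multiplied by a large width. Norm-based bounds [17, 18] require $n\gtrsim1/\gamma^2$ whatever the spectrum is.

We borrow the pruning step from [12, 13] and the layer-by-layer contraction from [17, 18]. What is new is the use of contraction on the *error* of pruning, together with the passage from the Jacobian to the hidden features. To our knowledge, no earlier bound controls the nuisance space of a trained network by one singular value, or identifies the threshold $\gamma^2$.

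## 4 Technical approach and general theory

For $S\subseteq[N]$, let $J_S$ consist of the rows of the unnormalized Jacobian indexed by $S$. We write $\sigma_s(\cdot)$ for singular values. A bound on $\sigma_{r+1}(J)$ is inherited by every $J_S$, which suggests the following notion.

**Definition 4.1.** A set $S$ is $(r,\tau)$-shattered if, for each $y\in\{\pm1\}^S$, some network with $L$ layers is confident on $S$, has signs $y$ there, and obeys $\sigma_{r+1}(J_S)\le\tau$. We fix one such network for each $y$ and call it a witness.

**Theorem 4.2 (Meta theorem).** Let $a_r\ge1$ and $b_r>0$ be given numbers. Suppose that, with probability at least $1-\delta/3$, every $(r,\tau)$-shattered set has size at most $a_r+b_r\tau^2$, for all $r\le N$ and $\tau\ge0$. Then, with probability at least $1-\delta$, for all $r\le N$,
$$\sqrt{\mathrm{Err}}\le\sqrt{\widehat{\mathrm{Err}}}+C\sqrt{\Lambda\left(u+b_r\lambda_{r+1}^2+a_r/n\right)} .$$

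To bound the size of a shattered set, we first use (2.2) to show that every hidden layer is close to rank $r$. We then split each witness into a narrow core network and a remainder. There are few possible cores. The remainder may have very many parameters, but we show that its Gaussian width exceeds the size of the discarded tail only by a factor of about $\sqrt r$.

## 5 Proofs

We write $\mathrm{tail}_r(A)=\sum_{s>r}\sigma_s(A)^2$ and use $\odot$ for the entrywise product. The Gaussian width of a set $\mathcal U$ is $\mathbb E\sup_{v\in\mathcal U}\langle\xi,v\rangle$, where $\xi$ is a standard Gaussian vector. When a set $S$ is fixed, $M=|S|$, the matrix $X$ has rows $(x_i)_{i\in S}$, and functions of the input are viewed as vectors in $\mathbb R^S$.

### 5.1 Preliminary lemmas

We use four standard facts [19, 20].

- **(F1)** If at most $e^h$ functions of $\xi$ are each $b$-Lipschitz with mean at most $\omega$, then their maximum has mean at most $\omega+b\sqrt{2h}$.
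- **(F2)** Applying a 1-Lipschitz function to each coordinate does not increase Gaussian width.
- **(F3)** For a union of at most $e^h$ subspaces of dimension at most $m$, there is $T=T(\xi)$ with $\mathbb ET\le\sqrt m+\sqrt{2h}$ such that $|\langle\xi,v\rangle|\le T\|v\|$ on the union. This is (F1) applied to the norms of the projections of $\xi$.
- **(F4)** A class of VC dimension $m$ has at most $(M+1)^m$ patterns on $M$ points. In particular, this bounds the number of gate patterns $\phi'(p)$ as $p$ ranges over an $m$-dimensional affine subspace of $\mathbb R^M$.

The first lemma is a form of majorization for Schur products [21].

**Lemma 5.1.** If $B$ has rows $g_i\otimes h_i$ and $H$ has rows $\|g_i\|h_i$, then $\mathrm{tail}_r(H)\le\mathrm{tail}_r(B)$.

*Proof.* We have $BB^T=R\odot HH^T$ with $R$ positive semidefinite and of unit diagonal. So $BB^T$ and $HH^T$ have the same trace. Let $\Pi$ be a projector of rank at most $r$. The Schur product theorem gives $0\preceq\Pi\odot R\preceq I$, and $\Pi\odot R$ has trace at most $r$. Hence $\langle\Pi,BB^T\rangle=\langle\Pi\odot R,HH^T\rangle$ is at most the sum of the top $r$ eigenvalues of $HH^T$. Maximize over $\Pi$. ∎

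**Lemma 5.2 (Pruning; cf. [12, 13]).** Let $H$ have rank at most $N$. Let $\beta>0$, $0<\zeta\le1/2$ and
$$\varrho\ge\max\{1/2,\ \operatorname{tr}HH^T(HH^T+\beta^2I)^{-1}\}.$$
Let $\pi_j\ge0$ be weights on the columns of $H$ with sum at most one, and put $m=\lceil4\varrho\zeta^{-3}\log2N\rceil$. There is a matrix $Q$ whose $m$ columns are positive multiples of coordinate vectors, and a matrix $A$, such that
$$\|H-HQA\|_F^2\le2\beta^2\varrho,\qquad\|A\|^2\le\frac1{1-\zeta},\qquad\sum_{j,t}\pi_jQ_{jt}^2\le\frac1{1-\zeta}.$$
If $\mathrm{tail}_r(H)\le\rho^2$, one can take $\beta^2=\rho^2/r$ and $\varrho=2r$, which gives $\|H-HQA\|_F\le2\rho$.

*Proof.* Work in the span of the columns $H_j$, and let $B=HH^T+\beta^2I$. Choose a probability vector with
$$p_j\ge(1-\zeta)\pi_j+\zeta H_j^TB^{-1}H_j/\varrho .$$
Draw $m$ indices $j$ independently from $p$, and give $Q$ the columns $e_j/\sqrt{mp_j}$. The third inequality holds for every draw.

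Let $\widehat B=HQQ^TH^T+\beta^2I$. Then $B^{-1/2}\widehat BB^{-1/2}$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm at most $R=2\varrho/(\zeta m)$. By the matrix Chernoff bound [22], its least eigenvalue is below $1-\zeta$ with probability at most $Ne^{-\zeta^2/(2R)}<1$. So some draw has $\widehat B\succeq(1-\zeta)B$.

Take $A=Q^TH^T\widehat B^{-1}H$. Then $A^TA\preceq H^T\widehat B^{-1}H\preceq(1-\zeta)^{-1}I$. Moreover $H-HQA=\beta^2\widehat B^{-1}H$, whose squared Frobenius norm is at most $\beta^2\operatorname{tr}H^T\widehat B^{-1}H\le2\beta^2\varrho$. ∎

Bounding a shattering dimension by an average over noise is a familiar step [23]. We need the following version.

**Lemma 5.3.** Consider at most $e^h$ pairs $(\mathcal V,\mathcal U)$, where $\mathcal V\subseteq\mathbb R^M$ is a subspace of dimension at most $p$ and $\mathcal U\subseteq\mathbb R^M$ has Gaussian width at most $\omega$. Suppose that for each $y\in\{\pm1\}^M$ some pair has $v\in\mathcal V$ and $v'\in\mathcal U$ with $\|v\|\le7\sqrt M$ and $y_i(v_i+v_i')\ge\gamma$ for all $i$. Then $M\lesssim h+p\Lambda+\omega/\gamma$.

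*Proof.* Replace $v$ by a point $\tilde v$ of a $(\gamma/2)$-net of the ball of radius $7\sqrt M$ in $\mathcal V$. Clip the coordinates of each set $(2/\gamma)(\tilde v+\mathcal U)$ to $[-1,1]$. This gives at most $e^{h+Cp\Lambda}$ subsets of the cube whose union contains $\{\pm1\}^M$. By (F2), each has width at most $2\omega/\gamma$. By (F1),
$$M\sqrt{2/\pi}=\mathbb E\|\xi\|_1\le2\omega/\gamma+\sqrt{2M(h+Cp\Lambda)} .$$
Solve for $M$. ∎

### 5.2 Proof of the general theory (Theorem 4.2)

For an integer $h\ge1$, let $\mathcal C_h$ be the set of sign vectors, on all $N$ inputs, of networks that satisfy
$$Nu+a_r+b_rN\lambda_{r+1}^2\le h\quad\text{for some }r\le N.\tag{5.1}$$
We count $\mathcal C_h$ on the event in the hypothesis. There are $N$ choices of $r$. There are at most $(2N+1)^h$ choices of the unconfident inputs together with their signs.

Fix these choices. A set of confident inputs that is shattered by the remaining sign vectors is $(r,\tau)$-shattered with $a_r+b_r\tau^2=h$. So it has size at most $h$. By (F4),
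$$|\mathcal C_h|\le N(2N+1)^h(N+1)^h\le N^{6h}.$$

Attach labels to the unlabeled inputs according to $\mathcal D$, and condition on the unordered pairs $\{(x_i,y_i),(x_{n+i},y_{n+i})\}$. The sets $\mathcal C_h$ and the event above do not depend on the order within the pairs.

Fix a sign vector, and let $m$ and $m'$ count its mistakes on the first and second halves. Then $m'-m$ is a Rademacher sum whose squared coefficients total at most $m+m'$. By Hoeffding's inequality, $\sqrt{m'}\le\sqrt m+\sqrt{2t}$ except with probability $e^{-t}$. Take $t=6h\log N+h+\log(3/\delta)$, and use a union bound over $\mathcal C_h$ and over $h$. The total failure probability is at most $\delta/3$.

The trained network is independent of the second half. The Chernoff bound therefore gives
$$\sqrt{n\,\mathrm{Err}}\le\sqrt{m'}+\sqrt{2\log(3/\delta)}$$
for its mistake count $m'$, except with probability $\delta/3$. For each $r$, combine the two inequalities at the least $h$ satisfying (5.1). ∎

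### 5.3 Proof for arbitrary depth (Theorem 3.1)

Let $S$ be $(r,\tau)$-shattered. Set
$$\rho=\gamma+\frac{\tau\sqrt M}{\nu},\qquad\eta=\frac\gamma N,\qquad q=\frac L{L-1},\qquad m=\lceil8rL^3\log2N\rceil .$$
Note that $q\le2$ and $q^L\le4$. For a witness, let $H_l$ be the matrix with rows $h_l(x_i)$, $i\in S$.

**Step I: Every layer is close to rank $r$.** The block of $J_S$ belonging to $W_{l+1}$ has rows $g_{l+1}\otimes h_l$. It has at most $M$ nonzero singular values, so its tail is at most $M\tau^2$. Since $\|g_{l+1}\|\ge\nu$ on $S$, Lemma 5.1 gives
$$\mathrm{tail}_r(H_l)\le\rho^2\qquad(0\le l\le L-1).$$

**Step II: A narrow core.** Let the rows of $A_0$ be the top $r$ right singular vectors of $X$, padded with zeros to $m$ rows. Put $\widehat H_0=XA_0^T$. These matrices are the same for all witnesses.

For $1\le l\le L-1$, apply Lemma 5.2 to $H_l$ with $\zeta=1/L$ and with $\pi_j$ the squared norm of row $j$ of $W_l$. This gives $Q_l$ and $A_l$ with
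$$\|H_l-H_lQ_lA_l\|_F\le2\rho,\qquad\|A_l\|\le\sqrt q,\qquad\|W_l^TQ_l\|_F\le\sqrt q .$$
The $m\times m$ matrix $\Theta_l=A_{l-1}W_l^TQ_l$ has Frobenius norm at most $q$. Round it to a point $\widetilde\Theta_l$ of a fixed $\eta$-net of that Frobenius ball.

We call $(\widetilde\Theta_l)_l$ the core of the witness. There are at most $(5/\eta)^{Lm^2}$ cores. Define
$$\widehat H_l=\phi(\widehat H_{l-1}\widetilde\Theta_l)\quad(l\ge1),\qquad E_l=H_l-\widehat H_lA_l\quad(l\ge0).$$
The matrix $\widehat H_l$ is determined by the core, and $\|\widehat H_l\|_F\le4\sqrt M$.

By positive homogeneity,
$$H_lQ_l=\phi\big(\widehat H_{l-1}\Theta_l+E_{l-1}W_l^TQ_l\big).$$
Therefore $\|H_lQ_l-\widehat H_l\|_F\le4\sqrt M\eta+\sqrt q\|E_{l-1}\|_F$, and so $\|E_l\|_F\le q\|E_{l-1}\|_F+8\rho$. Since $\|E_0\|_F\le\rho$,
$$\|E_l\|_F\le32L\rho\qquad(0\le l\le L-1).\tag{5.2}$$

**Step III: The remainder has small Gaussian width.** Fix a core. Let $\mathcal U_l$ be the set of vectors $E_lw$ with $\|w\|\le1$, taken over all witnesses with this core. Its width is $\omega_l=\mathbb E\sup\|E_l^T\xi\|$. Since $E_0$ is fixed, $\omega_0\le\rho$.

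For $l\ge1$, put $P=\widehat H_{l-1}A_{l-1}W_l^T$ and write $E_l=E'+E''$, where
$$E'=\phi(P+E_{l-1}W_l^T)-\phi(P),\qquad E''=\phi(P)-\widehat H_lA_l .$$

Consider $E'$ first. Its $j$th column is the norm of row $j$ of $W_l$ times a vector of the form
$$\phi(\widehat H_{l-1}a+v)-\phi(\widehat H_{l-1}a),\qquad\|a\|\le2,\quad v\in\mathcal U_{l-1}.\tag{5.3}$$
The squared row norms sum to at most one. So $\|E'^T\xi\|$ is at most the largest absolute inner product of $\xi$ with a vector of the form (5.3).

Restrict $a$ to an $\eta$-net of size at most $(5/\eta)^m$. This changes the supremum by at most $8\sqrt M\eta\|\xi\|$, whose mean is at most $8\rho$. Now fix $a$ and the sign of the inner product. The supremum over $v$ has mean at most $\omega_{l-1}$ by (F2), and it is $32L\rho$-Lipschitz in $\xi$ by (5.2). Hence (F1) gives
$$\mathbb E\sup\|E'^T\xi\|\le\omega_{l-1}+CL\rho\sqrt{m\Lambda}.$$

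Next consider $E''$. Each of its columns lies in
$$\operatorname{range}(\operatorname{diag}(s)\widehat H_{l-1})+\operatorname{range}(\widehat H_l)$$
for one of at most $(M+1)^m$ gate patterns $s$, by (F4). These subspaces depend only on the core and have dimension at most $2m$. Also $\|E''\|_F\le\|E_l\|_F+\|E_{l-1}\|_F\le64L\rho$. Applying (F3) to all columns at once gives
$$\mathbb E\sup\|E''^T\xi\|\le CL\rho\sqrt{m\Lambda}.$$

Summing over the layers, $\omega_{L-1}\lesssim L^2\rho\sqrt{m\Lambda}$.

**Step IV: Completing the proof.** The output vector of a witness is
$$\widehat H_{L-1}A_{L-1}W_L^T+E_{L-1}W_L^T .$$
The first term lies in $\operatorname{range}(\widehat H_{L-1})$ and has norm at most $4\sqrt{2M}$. The second lies in $\mathcal U_{L-1}$. Lemma 5.3 yields
$$M\lesssim Lm^2\Lambda+L^2\sqrt{m\Lambda}\left(1+\frac{\tau\sqrt M}{\gamma\nu}\right).$$
Solving for $M$ gives $M\lesssim L^7\Lambda^3\big(r^2+r\tau^2/(\gamma\nu)^2\big)$. Now apply Theorem 4.2. ∎

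### 5.4 Proof for one hidden layer (Theorem 3.3)

After dropping units with zero incoming weights, write
$$f(x)=\sum_jc_ja_j\phi(w_j^Tx).$$
Here $w_j$ is the unit vector along row $j$ of $W_1$, $c_j$ is the norm of that row, and $a=W_2^T$. Thus $\|a\|,\|c\|\le1$. Let $s_j=\phi'(Xw_j)$. The $W_1$-block of $J_S$ is $[a_j\operatorname{diag}(s_j)X]_j$, and its rows are $g_1(x_i)\otimes x_i$.

Let $S$ be $(r,\tau)$-shattered, and set $\rho=\gamma+\tau\sqrt M$ and $m=\lceil64r\log2N\rceil$. The block above has tail at most $\rho^2$. To avoid dividing by $\|g_1\|$, we charge each unit only for the inputs on which it is active.

**Step I: Reducing the input dimension.** By Lemma 5.1, the matrix with rows $\|g_1(x_i)\|x_i$ has tail at most $\rho^2$. Apply Lemma 5.2 to its transpose with $\zeta=1/2$. We obtain a subspace $\mathcal E$, spanned by at most $m$ inputs, such that the distances $t_i=\operatorname{dist}(x_i,\mathcal E)$ obey
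$$\sum_ja_j^2\|t\odot s_j\|^2=\sum_i\|g_1(x_i)\|^2t_i^2\le4\rho^2.\tag{5.4}$$
Fix $\mathcal E$. For a unit vector $w$, put
$$s=\phi'(Xw),\qquad p=X\Pi_{\mathcal E}w,\qquad F(w)=\phi(Xw),\qquad F_0(w)=\phi(p-t).$$

**Step II: Chaining from below.** Write $Xw=p+t\odot b$. Each $b_i$ is the inner product of $w$ with a fixed vector of norm at most one. For $M$ such vectors, the possible $b$ admit an $\ell_\infty$-cover at scale $\epsilon$ with log-cardinality at most $C\epsilon^{-2}\log(2M/\epsilon)$ [24, Theorem 4].

For $1\le k\le k_*=\lceil\log_2N\rceil$, let $b^{(k)}$ be the nearest point of the cover at scale $2^{-k}$, and let $b^{(0)}=0$. Define
$$F_k(w)=\phi\big(p+t\odot(b^{(k)}-2^{-k}\mathbf 1)\big).$$
For $k=0$ this agrees with the definition above. The preactivation of $F_k$ never exceeds $Xw$, so $F_k$ vanishes wherever the unit is inactive. Hence, entrywise,
$$0\le F-F_k\le2^{1-k}\,t\odot s .\tag{5.5}$$

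Once two cover points and two gate patterns are fixed, $F_{k+1}-F_k$ is an affine function of $p$. So it lies in a subspace of dimension at most $m+1$. By (F3), (F4) and (5.5),
$$|\langle\xi,F_{k+1}-F_k\rangle|\le T_k\,2^{1-k}\|t\odot s\|,\qquad\mathbb ET_k\lesssim\sqrt{(m+4^k)\Lambda}.$$
Sum over $k<k_*$, and bound the term $F-F_{k_*}$ by Cauchy–Schwarz. For all unit vectors $w$,
$$|\langle\xi,F(w)-F_0(w)\rangle|\le T\|t\odot s\|,\qquad\mathbb ET\lesssim\sqrt r\,\Lambda^{3/2}.\tag{5.6}$$

**Step III: Pruning the units.** Let $\Phi=[a_jF(w_j)]_j$ and $\Phi_0=[a_jF_0(w_j)]_j$. The matrix $\Phi$ is the $W_1$-block of $J_S$ times a matrix with orthonormal columns, so $\mathrm{tail}_r(\Phi)\le\rho^2$. By (5.4) and (5.5), $\|\Phi-\Phi_0\|_F\le4\rho$. Hence $\mathrm{tail}_r(\Phi_0)\le25\rho^2$. By Lemma 5.2, $\Phi_0$ is within $10\rho$, in Frobenius norm, of the span of $m$ of its columns.

By (F4), every $F_0(w)$ lies in one of at most $(M+1)^m$ subspaces of dimension at most $m+1$. Let $\mathcal V$ be the sum of these subspaces over the $m$ selected columns, and let $\Pi$ project onto $\mathcal V$. Then $\dim\mathcal V\le m(m+1)$, and there are at most $e^{Cm^2\Lambda}$ pairs $(\mathcal E,\mathcal V)$. The output vector is
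$$\Phi c=\Pi\Phi_0c+(I-\Pi)\Phi_0c+(\Phi-\Phi_0)c .$$

The first term lies in $\mathcal V$ and has norm at most $\sqrt M$. For fixed $(\mathcal E,\mathcal V)$, the second ranges over a set of width at most $C\rho\sqrt{m\Lambda}$, by (F3) applied to the columns of $(I-\Pi)\Phi_0$. The third ranges over a set of width at most $2\rho\,\mathbb ET$, by (5.4) and (5.6). Lemma 5.3 gives
$$M\lesssim m^2\Lambda+\sqrt r\,\Lambda^{3/2}\big(1+\tau\sqrt M/\gamma\big).$$
Therefore $M\lesssim\Lambda^3(r^2+r\tau^2/\gamma^2)$, and Theorem 4.2 completes the proof. ∎

### 5.5 Proof of sharpness (Theorem 3.2)

**Step I: The data.** Let $n_0=t^\ell$ and $d=\lceil Ct\log n\rceil$. Take $x=(1,z)/\sqrt2$ with $z$ uniform on the unit sphere of $\mathbb R^d$. Independently of $x$, let $y=+1$ with probability $\varepsilon$. Every classifier then has $\mathrm{Err}\ge\varepsilon$.

Call a training input *marked* if its label is $+1$. Except with probability $e^{-n_0/6}<0.02$, at most $n_0$ inputs are marked. Identify them, in order of index, with distinct points of $\mathbb F_t^\ell$.

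For (a), let the *blocks* be all affine lines of $\mathbb F_t^\ell$. For (b), let them be $t$ parallel lines of $\mathbb F_t^2$. In both cases every point lies in the same number $\Delta$ of blocks, and there are $k=n_0\Delta/t\le n^2$ blocks.

**Step II: One unit per block.** For a block $T$, let $w_T$ be the least-norm vector with $w_T^Tz_i=1$ for all marked inputs in $T$. The Gram matrix of these at most $t$ random unit vectors has least eigenvalue at least $1/2$, except with probability $e^{-cd}$ [19]. In that case $\|w_T\|^2\le2t$.

Every other input is independent of $w_T$. It therefore has $w_T^Tz<1/2$, except with probability $e^{-d/(16t)}$. By a union bound, with probability at least $0.95$, for every block $T$ the value $\phi(w_T^Tz-1/2)$ is $1/2$ on the marked inputs of $T$ and zero on all the other inputs among the $N$.

**Step III: The network.** Put $s=(10tk)^{-1/2}$ and $\theta=\Delta s/(4\sqrt k)=8\gamma$. The first hidden layer has the units
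$$h_T=s\,\phi(w_T^Tz-1/2),\qquad h_*=\phi(x^{(1)}/\sqrt2)=1/2,$$
where $x^{(1)}$ is the constant coordinate of $x$. All preactivations are linear in $x$. The second hidden layer and the output are
$$A=\phi\Big(\frac{h_*}{\sqrt2}\Big),\qquad B=\phi\Big(\theta h_*-\frac1{2\sqrt k}\sum_Th_T\Big),\qquad f=\frac{\sqrt2\,\theta}4A-\frac12B .$$
The squared Frobenius norms of the three layers are at most $5ts^2k+1/2=1$, $3/4+\theta^2$ and $1/4+\theta^2/8$. All of these are at most one.

The preactivation of $B$ is $-\theta/2$ on marked inputs and $\theta/2$ on the others. So $f=\gamma$ on marked inputs and $f=-\gamma$ on the others. This gives $\widehat{\mathrm{Err}}=u=0$.

**Step IV: Its Jacobian.** A unit $h_T$ is active only where $B$ is inactive, and $A$ gives it weight zero. So the columns of $J$ for the weights into $h_T$, and for the weights from $h_T$ to $B$, all vanish.

What remains are the $k$ columns for the weights from the $h_T$ to $A$, and $d+5$ other columns. In case (b) we have $k=t$, so $J$ has rank at most $r=d+5+t$.

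In case (a), those $k$ columns equal $\sqrt2\gamma s$ times the incidence matrix between marked inputs and lines. Two points lie on exactly one line. So the rows of the incidence matrix have Gram matrix $(\Delta-1)I+\mathbf 1\mathbf 1^T$, and its second singular value is at most $\sqrt\Delta$. Since $s^2\Delta=1/(10n_0)$, taking $r=d+6$ gives
$$\lambda_{r+1}\le\frac{\sqrt2\,\gamma s\sqrt\Delta}{\sqrt{2n}}\le\frac\gamma{\sqrt{n_0n}} .$$
The remaining claims in (a) and (b) follow by substituting the values of $\gamma$, $r$ and $\varepsilon$.

For $L>3$, insert layers that pass on $A$ and $B$, each with weight $1/\sqrt2$. This multiplies $f$ and the columns for the first two layers by $2^{-(L-3)/2}$. The new columns depend only on whether the input is marked, so they lie in the span of the two output-layer columns. ∎

## References

1. S. Oymak, Z. Fabian, M. Li, M. Soltanolkotabi. Generalization guarantees for neural networks via harnessing the low-rank structure of the Jacobian. arXiv:1906.05392.
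2. S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
3. E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
4. A. Atanasov, B. Bordelon, C. Pehlevan. Neural networks as kernel learners: the silent alignment effect. arXiv:2111.00034.
5. A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
6. D. MacKay. Bayesian interpolation. *Neural Computation*, 1992.
7. W. Maddox, G. Benton, A. Wilson. Rethinking parameter counting in deep models: effective dimensionality revisited. arXiv:2003.02139.
8. A. Abbas, D. Sutter, A. Figalli, S. Woerner. Effective dimension of machine learning models. arXiv:2112.04807.
9. J. E. Grigsby, K. Lindsey. On functional dimension and persistent pseudodimension. arXiv:2410.17191.
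10. A. Kharel, I. Kuzborskij, P. Rebeschini, Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799.
11. Y. Chen, Z. Wang, W. Huang, A. Han, T. Suzuki, A. Mazumdar. Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357.
12. T. Suzuki et al. Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. arXiv:1808.08558.
13. T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network. arXiv:1909.11274.
14. S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. arXiv:1802.05296.
15. S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598.
16. D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. arXiv:2104.05641.
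17. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
18. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
21. R. Bapat, V. Sunder. On majorization and Schur products. *Linear Algebra and its Applications*, 1985.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
23. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
24. T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

## A Proof for the mixture model (Theorem 3.4)

Let $z_i$ be the noise vector of input $i$. Let $\tilde z_i$ be its component orthogonal to the cluster center, and put $\hat z_i=\tilde z_i/\|\tilde z_i\|$. Set $\kappa=C_0\Lambda/d$ for a large absolute constant $C_0$.

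Standard Gaussian tail bounds [19] and a union bound show that the following hold with probability at least $1-\delta/3$:
$$\|z_i\|\le2,\qquad\|\tilde z_i\|\ge\tfrac12,\qquad\langle\hat z_i,\hat z_{i'}\rangle^2\le\kappa\quad\text{for }i\ne i'\text{ in the same cluster},\tag{A.1}$$
$$\|Z_I\|^2\le C_0+\kappa|I|\quad\text{for all }I\subseteq[N].\tag{A.2}$$
Here $Z_I$ has rows $(z_i)_{i\in I}$.

Subsets of shattered sets are shattered. So at the cost of a factor $K$ we may take the $(r,\tau)$-shattered set $S$ inside one cluster $(\mu,\sigma)$. We use the notation $a_j,c_j,w_j,s_j$ of Section 5.4, abbreviate $g^{(i)}=g_1(x_i)$, and set
$$D=2r\Lambda+\frac{4\tau^2}{\gamma^2},\qquad\alpha^2=\frac{M\gamma^2}{\sigma^2},\qquad\beta^2=\frac{\alpha^2}\kappa .$$

**Step I: The gates have effective rank at most about $D/d$.** Consider the matrix with rows $\psi_i=g^{(i)}\otimes\hat z_i$. It arises from the $W_1$-block of $J_S$ by projecting out $\mu$ and scaling each row by at most $2/\sigma$. So its $(r+1)$st singular value is at most $2\tau/\sigma$. Its squared Frobenius norm is at most $M$. Hence
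$$\log\det\Big(I+\alpha^{-2}\sum_{i\in S}\psi_i\psi_i^T\Big)\le r\log(1+\gamma^{-2})+\frac{4\tau^2}{\gamma^2}\le D.\tag{A.3}$$

For $S'\subseteq S$ and $i\in S'$, define
$$B=\beta^2I+\sum_{i'\in S'}g^{(i')}g^{(i')T},\qquad\ell_i=g^{(i)T}B^{-1}g^{(i)},$$
$$B'=\alpha^2I+\sum_{i'\in S'}\psi_{i'}\psi_{i'}^T,\qquad\ell_i'=\psi_i^TB'^{-1}\psi_i .$$
The vector $v=B^{-1}g^{(i)}\otimes\hat z_i$ has $v^T\psi_i=\ell_i$. By (A.1),
$$v^TB'v\le\ell_i^2+\kappa\sum_{i'\in S'}\big(g^{(i')T}B^{-1}g^{(i)}\big)^2+\kappa\beta^2\|B^{-1}g^{(i)}\|^2=\ell_i^2+\kappa\ell_i .$$
Cauchy–Schwarz now gives $\ell_i'\ge\ell_i/(\ell_i+\kappa)$.

Start from $S'=S$, and repeatedly delete an index with $\ell_i>\kappa$. Each deletion multiplies $\det B'$ by $1-\ell_i'<1/2$. By (A.3) there are at most $2D$ deletions. When the process stops,
$$\sum_{i\in S'}\ell_i\le2\kappa\sum_{i\in S'}\ell_i'\le2\kappa D,$$
where the last step uses (A.3) and $x/(1+x)\le\log(1+x)$.

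From now on restrict the gates to $S'$, and let $Z=Z_{S'}$.

- If $2\kappa D\ge1/2$, apply Lemma 5.2 to $[a_js_j]_j$ with $\varrho=2\kappa D$ and $\zeta=1/2$. Let $\mathcal Y$ be the span of the selected gates.
- Otherwise that matrix has squared Frobenius norm at most $2\beta^2\sum_i\ell_i$, and we take $\mathcal Y=\{0\}$.

In both cases $\mathcal Y$ is spanned by $m$ gates with $md\lesssim D\Lambda^2$. The components $e_j$ of $s_j$ orthogonal to $\mathcal Y$ satisfy
$$\sum_ja_j^2\|e_j\|^2\le4\alpha^2D.\tag{A.4}$$
By (F4), there are at most $e^{CD\Lambda^3}$ pairs $(S',\mathcal Y)$. Fix one of them.

**Step II: Splitting the output.** Let $e_j'$ be the component of $s_j$ orthogonal to $\mathcal Y+\operatorname{span}(\mathbf 1)$, so that $\|e_j'\|\le\|e_j\|$. Put $b_j=w_j^T\mu/\sigma$. If $|b_j|>2$, the gate is constant on the cluster and $e_j'=0$.

The output vector on $S$ equals $v+v'$, where $v'$ vanishes outside $S'$ and on $S'$ is given by
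$$v'=\sigma\sum_jc_ja_j\big(b_je_j'+e_j\odot Zw_j\big).$$
The vector $v$ lies in the span of the following:

- $\mathbf 1$ and $\mathcal Y$;
- the entrywise products of $\mathcal Y$ with the columns of $Z$;
- the coordinate vectors of $S\setminus S'$.

This span has dimension at most $CD\Lambda^2$. Since $|f|\le3$ and $\|v'\|\le4\sqrt M$, we have $\|v\|\le7\sqrt M$.

**Step III: The remainder has small Gaussian width.** We claim that there is $T=T(\xi)$ with $\mathbb ET\lesssim\Lambda^{3/2}$ such that every unit obeys
$$|b|\,|\langle\xi,e'\rangle|+\|Z^T(e\odot\xi)\|\le T\|e\|.\tag{A.5}$$
Both $e$ and $e'$ are determined by the gate pattern, and there are at most $(M+1)^d$ patterns.

For the first term of (A.5), there are three ranges of $b$.

- If $|b|\le N^{-1/2}$, Cauchy–Schwarz gives the factor $\|\xi\|/\sqrt N$.
- If $|b|\le\sqrt{2\kappa}$, then (F3) gives a factor with mean at most $C\sqrt{\kappa d\Lambda}\lesssim\Lambda$.
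- The remaining values $|b|\le2$ fall into $O(\Lambda)$ intervals $[b_0,2b_0]$ with $b_0^2\ge2\kappa$. Let $I=\{i:|w^Tz_i|\ge b_0\}$. By (A.2), $b_0^2|I|\le C_0+\kappa|I|$, so $|I|\le2C_0/b_0^2$. The gate is constant outside $I$, so each interval allows at most $e^{C\Lambda/b_0^2}$ patterns. By (F3), each interval contributes a factor with mean at most $C\sqrt\Lambda$.

For the second term, sort the coordinates of $e$ by decreasing magnitude and cut them into groups of size $d$. Let $e^{\rm top}$ be the first group and $e^{\rm rest}=e-e^{\rm top}$. By (A.2),
$$\|Z^T(e^{\rm top}\odot\xi)\|\lesssim\sqrt\Lambda\,\|\xi\|_\infty\|e\|,$$
and $\mathbb E\|\xi\|_\infty\lesssim\sqrt\Lambda$.

In each later group, the largest squared entry is at most the mean square of the preceding group. Summing (A.2) over the groups gives $\|\operatorname{diag}(e^{\rm rest})Z\|^2\lesssim\Lambda\|e\|^2/d$. So for a fixed pattern with $e\neq0$, the quantity $\|Z^T(e^{\rm rest}\odot\xi)\|/\|e\|$ has mean at most $2$ and is $C\sqrt{\Lambda/d}$-Lipschitz in $\xi$. By (F1), its maximum over all patterns has mean at most $C\Lambda$. This proves (A.5).

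**Step IV: Completing the proof.** By (A.4), (A.5) and Cauchy–Schwarz, the vectors $v'$ form a set of width at most
$$2\sigma\alpha\sqrt D\;\mathbb ET\lesssim\gamma\Lambda^{3/2}\sqrt{MD}.$$
Lemma 5.3 gives $M\lesssim D\Lambda^3+\Lambda^{3/2}\sqrt{MD}$, so $M\lesssim\Lambda^4(r+\tau^2/\gamma^2)$. Multiply by $K$ and apply Theorem 4.2. ∎
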